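# Shared-Bonus Policy Ascent: Simultaneous Exploration in Markov Potential Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based guarantees for Nash equilibria in Markov potential games are of two kinds. Independent policy gradient methods assume a bounded distribution mismatch coefficient, which removes the need to explore. Methods that do explore let the players learn one at a time, so their cost is at least linear in the number $n$ of players. We propose Shared-Bonus Policy Ascent (SBPA), which needs neither coverage nor turns. Each player sees only the states and its own actions and rewards, and the players never communicate. With $S$ states, $A$ actions per player, horizon $H$ and potential range $\Phi_{\max}$, SBPA plays an $\epsilon$-Nash equilibrium in all but $\tilde O((\Phi_{\max}+H)^2H^8S^2A^2/\epsilon^6)$ episodes. For common-reward games, this reduces the best known dependence on $n$ from linear to logarithmic, at the price of a larger power of $1/\epsilon$. We also prove a bound independent of $S$ for function classes of bounded eluder dimension.

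## 1 Introduction

Markov potential games, which include all games with a common reward, are a standard model for learning Nash equilibria among many agents. The natural learning rule is for every agent to improve its own policy from its own observations. This rule has been analyzed extensively [5, 6, 11, 15, 18]. Its sample-based guarantees scale with a *distribution mismatch coefficient*, which is finite only if the initial distribution already covers the states that matter. They therefore do not apply when good states must first be discovered.

The algorithms that handle exploration work differently. Nash-CA [17] and its linear version [3] freeze all players but one, run a single-agent algorithm for that player, and move on to the next. Even one pass costs $\Omega(n)$ episodes, and linear growth is unavoidable for pure equilibria [17]. V-learning [9, 17] lets everyone explore at once and depends only logarithmically on $n$, but it outputs correlated policies. This leaves the following problem.

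> *Can **independent** players who all learn **at the same time** reach a Nash equilibrium **without coverage assumptions**, and can they do so in far fewer episodes than there are players?*

**Table 1.** Episodes needed for an $\epsilon$-Nash equilibrium of a common-reward game. Here $C$ is a mismatch coefficient, $d$ is a feature dimension and $d_E$ is the eluder dimension of a class $\mathcal F$. Horizon factors are omitted, as are logarithms other than those shown.

| Algorithm | Sample complexity | No coverage assumption | Independent updates |
|---|---|---|---|
| Leonardos et al. [11] | $\mathrm{poly}(n,S,A,C)/\epsilon^6$ | ✗ | ✓ |
| Ding et al. [5] | $\mathrm{poly}(n,d,A,C)/\epsilon^5$ | ✗ | ✓ |
| Mao et al. [15] | $\mathrm{poly}(n,S,A,C)/\epsilon^{4.5}$ | ✗ | ✓ |
| Song et al. [17] | $nSA/\epsilon^3$ | ✓ | ✗ |
| Cui et al. [3] | $\mathrm{poly}(n,d)/\epsilon^3$ | ✓ | ✗ |
| **SBPA, tabular** | $S^2A^2\log n/\epsilon^6$ | ✓ | ✓ |
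| **SBPA, general** | $A^3(d_E\log\lvert\mathcal F\rvert)^5\log n/\epsilon^7$ | ✓ | ✓ |

We answer the first part for all Markov potential games, and the second for those with bounded potential.

- **Logarithmic dependence on the number of players.** Our bounds involve $n$ only through $\log n$ and the potential range $\Phi_{\max}$, which is at most $1$ under common rewards. To our knowledge, every earlier coverage-free bound for Nash equilibria is at least linear in $n$. Nash-CA keeps the better dependence on $\epsilon$, $S$, $A$ and $H$, so our improvement is for large populations.

- **A simple independent algorithm.** Each player adds a state bonus to its reward and takes a small greedy step. There is no communication, shared randomness or replay of old policies. The guarantee concerns the Markov product policies that are actually played, and it extends to general function approximation.

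- **New techniques.** Private exploration bonuses can destroy the potential structure. We use a bonus that every player computes identically from the observed states, and that is the gradient of a function of the state distribution. We measure the curvature of this function in KL divergence, which keeps $n$ out of the step size. For general function classes, we obtain such a bonus as a Gibbs average over eluder-type sequences.

### 1.1 Related works

**Markov potential games.** Mismatch coefficients go back to Kakade and Langford [10], and were used for independent learners by Daskalakis et al. [4]. For one-shot common-reward games with exact gradients, Cen et al. [2] obtained iteration bounds free of $n$. Our Lemma 2 is in the spirit of their analysis. Alatur et al. [1] improved the dependence on $n$ in Markov potential games, given exact evaluation and coverage. Independent linear function approximation was studied in [3, 20]. Those papers require linearity only against restricted classes of opponents, so their assumptions are not directly comparable with ours.

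**Exploration in policy optimization.** Liu et al. [13] showed that a single agent can explore with a bonus built from fresh on-policy data alone, because only the on-policy mean of the bonus has to be small. We use this principle in Condition (1A). Their mirror-ascent analysis needs fixed transitions, which a player does not face while the others learn. Bonuses that are gradients of concave functions of the occupancy appear in Hazan et al. [8], and a logarithmic objective like our tabular one appears in Li et al. [12]. We also use conservative greedy steps [10], relative smoothness [14] and action centering [7].

## 2 Preliminaries

**Markov game.** There are $n$ players, a finite state set $\mathcal S$ of size $S$, and an action set $\mathcal A$ of size $A$ for each player. Episodes start at a fixed state $s_1$ and last $H$ steps. At step $h$, a joint action $\mathbf a\in\mathcal A^n$ in state $s$ gives player $i$ the reward $r_{i,h}(s,\mathbf a)\in[0,1/H]$ and leads to $s'\sim P_h(\cdot\mid s,\mathbf a)$. Returns thus lie in $[0,1]$. Both $P$ and $r$ are unknown. Player $i$ observes the states, its own actions and its own rewards.

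**Policies and values.** A policy $\pi$ is a product of Markov policies $\pi_{i,h}(\cdot\mid s)$. We write $d_h^\pi$ for the law of $s_h$ and $V^\pi_{i,h}$ for the value function of player $i$. The marginal backup is
$$(\mathcal T^\pi_{i,h}V)(s,a)=\mathbb E\big[r_{i,h}(s,\mathbf a)+V(s')\ \big|\ a_i=a,\ \mathbf a_{-i}\sim\pi_{-i,h}(\cdot\mid s)\big].$$
Given state functions $b=(b_h)_{h\le H}$, let $V^{\pi,b}_{i,h}$ be the value for the rewards $r_{i,h}+b_h$. Set $Q^{\pi,b}_{i,h}=b_h+\mathcal T^\pi_{i,h}V^{\pi,b}_{i,h+1}$. Values at step $H+1$ are zero.

**Potential.** We use the episodic form of the definition in [11]. There are functions $\Phi^\pi_h(s)$ such that, for all $h,s,i,\pi$ and $\pi_i'$,
$$V_{i,h}^{\pi_i',\pi_{-i}}(s)-V_{i,h}^{\pi}(s)=\Phi_h^{\pi_i',\pi_{-i}}(s)-\Phi_h^{\pi}(s).$$
Let $\Phi_{\max}$ be a known upper bound on $\Phi_h^\pi(s)-\Phi_h^{\pi'}(s)$ over all $h,s,\pi,\pi'$. One can always take $\Phi_{\max}=n$, and under common rewards one can take $\Phi_{\max}=1$.

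**Learning objective.** A policy $\pi$ is an $\epsilon$-Nash equilibrium if $V_{i,1}^{\pi_i',\pi_{-i}}(s_1)\le V_{i,1}^\pi(s_1)+\epsilon$ for all $i$ and $\pi_i'$. Markov deviations suffice, since player $i$ faces an MDP when $\pi_{-i}$ is fixed. Throughout, $\epsilon\in(0,1]$ and
$$\Delta=\epsilon/(4H).$$
We call $\pi$ *perturbed* if $\pi_{i,h}(a\mid s)\ge\Delta/A$ everywhere.

## 3 Shared-Bonus Policy Ascent

### 3.1 Algorithm

Every player runs Algorithm 1. A round has three parts.

- **Shared bonus.** A fixed rule $d\mapsto b_d$ turns the empirical state distribution of the current policy into a bonus. All players see the same states, so they obtain the same bonus.
- **Private evaluation.** Each player estimates its own action values for the reward plus the bonus.
- **Conservative update.** Each player shrinks its estimated advantage by an error margin and takes a step proportional to what remains. Shrinking prevents the estimation noise of $n$ players from adding up.

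> **Algorithm 1: SBPA for player $i$**
>
> **Input:** number of rounds $K$, batch size $N$, step size $\eta$.
>
> **Initialize** $x_{i,h}(\cdot\mid s)$ to be uniform. **For** $k=1,\dots,K$:
>
> 1. Play $\pi_i^k=(1-\Delta)x_i+\Delta\,\mathrm{Unif}(\mathcal A)$ for $2N$ episodes, choosing between the two components by a private coin at each step. Split the episodes into halves $\mathcal D$ and $\mathcal D'$.
> 2. Set $\hat b_h=b_{\hat d_h}$, where $\hat d_h$ is the empirical law of $s_h$ in $\mathcal D$.
> 3. Fit a critic $f_{i,h}:\mathcal S\times\mathcal A\to\mathbb R$ to the returns $Y_{i,h}=\sum_{t\ge h}\big(r_{i,t}+\hat b_t(s_t)\big)$ in $\mathcal D'$.
> 4. For each $(h,s)$, write $x=x_{i,h}(\cdot\mid s)$, pick $a^+\in\arg\max_a f_{i,h}(s,a)$, and set
> $$w_{i,h}(s)=\Big[f_{i,h}(s,a^+)-\langle x,f_{i,h}(s,\cdot)\rangle-\tfrac14\big(\hat b_h(s)+\Delta\big)\Big]_+\mathbf 1\{\hat b_h(s)\le\tfrac54\}.$$
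> Replace $x$ by $(1-p)x+p\,e_{a^+}$, where $p=\min\{1,\eta w_{i,h}(s)\}$.

### 3.2 Theoretical guarantee

The analysis needs four properties of the bonus rule and the critic. Write $b^\pi_h=b_{d_h^\pi}$.

**Condition 1.** Each $b_d$ maps $\mathcal S$ to $[0,2]$, and there are $L,\kappa>0$ for which the following hold.

**(1A) Small on-policy mean.** Every distribution $d$ on $\mathcal S$ satisfies $\langle d,b_d\rangle\le\Delta$.

**(1B) Gradient structure.** There is a function $R$ with values in $[0,2]$ such that, for all distributions $d,d'$ with the same support,
$$R(d')\ge R(d)+\langle d'-d,b_d\rangle-L\,\mathrm{KL}(d'\|d).$$

**(1C) Optimism.** Let $\pi$ be perturbed, and let $w_h:\mathcal S\to[0,3H]$ satisfy $\mathbb E_\pi\sum_h w_h(s_h)^2\le\kappa$. Let $T$ be the first $h$ with $b_h^\pi(s_h)\ge1$, or $H+1$ if there is none. Then every unilateral deviation $\tilde\pi$ from $\pi$ satisfies
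$$\mathbb E_{\tilde\pi}\sum_{h<T}\Big(w_h(s_h)-\tfrac12b_h^\pi(s_h)\Big)\le H\Delta.$$

**(1D) Estimation.** Suppose a round is played with a perturbed policy $\pi$. With probability at least $1-\delta/K$, we have $\|\hat b_h-b_h^\pi\|_\infty\le\Delta/(100H)$ for all $h$, and
$$\min_{c\in\mathbb R}\max_a\big|f_{i,h}(s,a)-c-Q_{i,h}^{\pi,\hat b}(s,a)\big|\le\tfrac1{10}\big(b_h^\pi(s)+\Delta\big)$$
for all $(i,h,s)$ with $b_h^\pi(s)<3/2$.

By (1A), the bonus barely changes the value of the current policy. By (1B), the players ascend one fixed function although the bonus changes between rounds. Property (1C) replaces the mismatch coefficient: if an advantage is small on-policy, a deviator can collect much of it only by also collecting bonus.

**Theorem 1.** *Assume Condition 1. Set $\Lambda=2\Phi_{\max}+(L+3)H$ and $\eta=\Delta/(8A\Lambda)$. With probability at least $1-\delta$, all but at most*
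$$K_0=\frac{48A\Lambda(\Phi_{\max}+2H)}{\Delta\kappa}$$
*of the policies $\pi^1,\dots,\pi^K$ are $\epsilon$-Nash equilibria.*

The proof is in Appendix A. Since $K_0$ does not depend on $K$, the theorem can be read in two ways.

- At most $2NK_0$ episodes are played with a policy that is not an $\epsilon$-Nash equilibrium. In our examples, $N$ depends only logarithmically on $K$.
- With $K=\lceil10K_0\rceil$ and $\delta=0.1$, the policy of a uniformly chosen round is an $\epsilon$-Nash equilibrium with probability at least $0.8$.

## 4 Examples

### 4.1 Tabular games

> **Subroutine 1: tabular bonus and critic**
>
> **Bonus.** With $\lambda=\Delta/S$, set $b_d(s)=\lambda/(d(s)+\lambda/2)$.
>
> **Critic.** Let $f_{i,h}(s,a)$ be the average of $Y_{i,h}$ over the episodes of $\mathcal D'$ with $(s_h,a_{i,h})=(s,a)$, or $0$ if there are none.

**Proposition 1 (tabular games).** *Let $\iota=\log(6nHSAK/\delta)$ and $N\ge c_0H^2SA\iota/\Delta^3$, where $c_0$ is a large absolute constant. Then Subroutine 1 satisfies Condition 1 with $L=1/2$ and $\kappa=\Delta^2/(2S)$.*

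With the smallest such $N$, Theorem 1 shows that SBPA plays an $\epsilon$-Nash equilibrium in all but
$$O\big((\Phi_{\max}+H)^2H^8S^2A^2\,\iota/\epsilon^6\big)$$
episodes. Each player needs $O(NH+HSA)$ operations per update.

### 4.2 General function approximation

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f^\circ(s,a)=f(s,a)-\frac1A\sum_{a'}f(s,a')$. The players share a finite class $\mathcal F$ of functions with $f=f^\circ$ and $|f|\le B:=4H^2$.

**Assumption 1 (centered closure).** For all $i,h,\pi$ and $V:\mathcal S\to[0,3H^2]$, some $f\in\mathcal F$ satisfies $\|f-(\mathcal T_{i,h}^\pi V)^\circ\|_\infty\le\epsilon_0$.

This adapts the closure assumption of [19] to games. Because of the centering, a player has to model only the effect of its own action.

**Definition 1 (eluder dimension [16]).** The number $d_E(\mathcal F,\alpha)$ is the largest $m$ for which there are $\alpha'\ge\alpha$ and points $z_1,\dots,z_m$ with the following property. For each $j$, some $f,f'\in\mathcal F$ satisfy $\sum_{l<j}(f-f')(z_l)^2\le\alpha'^2<(f-f')(z_j)^2$.

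The usual confidence width need not be a gradient, so we construct a different bonus. Put
$$\zeta=(\Delta/20)^2,\qquad \mathcal G=\big\{s\mapsto\max_a(f-f')(s,a)^2:\ f,f'\in\mathcal F\big\}.$$
A sequence $\sigma=(g_1,\dots,g_m)$ in $\mathcal G$ *dominates* $g$ if $g\le\zeta+\sum_jg_j$ at every state. It is a *chain* if no term is dominated by its predecessors. The empty sequence is a chain. Let $D$ be the largest length of a chain, and set $\Gamma=(D+1)\log(13|\mathcal F|^2)$.

> **Subroutine 2: general bonus and critic**
>
> **Bonus.** For each chain $\sigma=(g_1,\dots,g_m)$, define
> $$\ell_\sigma=\min\Big\{2,\frac\Delta\zeta\sum_jg_j\Big\},\qquad \rho_d(\sigma)\propto12^{m}\exp\Big(-\frac\Gamma\Delta\langle d,\ell_\sigma\rangle\Big).$$
> Set $b_d=\sum_\sigma\rho_d(\sigma)\ell_\sigma$.
>
> **Critic.** Keep the episodes of $\mathcal D'$ in which player $i$'s coin chose the uniform component at step $h$. Let $f_{i,h}\in\mathcal F$ minimize the sum over these episodes of
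> $$\frac1A\sum_af(s_h,a)^2-2f(s_h,a_{i,h})Y_{i,h}.$$

The distribution $\rho_d$ favors long chains of errors that are nearly invisible under $d$. A typical chain therefore dominates any given error of this kind, since otherwise it could be extended.

**Proposition 2 (general function approximation).** *We have $D\le8\,d_E(\mathcal F,\Delta/20)\lceil\log_2(4B^2/\zeta)\rceil$. Suppose Assumption 1 holds with $\epsilon_0^2\le\zeta/(16A\Gamma)$, and let $N\ge c_0AH^4\Gamma^3\log(4nHK/\delta)/\Delta^3$ for a large absolute constant $c_0$. Then Subroutine 2 satisfies Condition 1 with $L=2\Gamma$ and $\kappa=\Delta\zeta/(4AH\Gamma)$.*

By Theorem 1, the number of episodes not played at an $\epsilon$-Nash equilibrium is
$$\tilde O\big((\Phi_{\max}+H)^2H^{12}A^3(d_E\log|\mathcal F|)^5/\epsilon^7\big).$$
This result is statistical. We do not claim that Subroutine 2 is computationally efficient.

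If the centered backups are linear in shared $d$-dimensional features with polynomially bounded norms, take $\mathcal F$ to be a sufficiently fine net. Then $\log|\mathcal F|=\tilde O(d)$, and $d_E=\tilde O(d)$ by [16]. One example is a common-reward game with $P_h(s'\mid s,\mathbf a)=\sum_j\langle\phi(s,a_j),\mu_{j,h}(s')\rangle$ and rewards of the same additive form. Here $S$ and $n$ can be arbitrarily large while $d$ stays fixed.

## 5 Conclusions

Independent players can explore a Markov potential game simultaneously. When the potential is bounded, the number of episodes they need is logarithmic in the number of players. We do not know whether this can be combined with the $\epsilon^{-3}$ rate of Nash-CA. It also remains open to find an efficiently computable bonus that satisfies Condition 1 for linear classes.

## A Proof of Theorem 1

Each $\pi^k$ is perturbed and is fixed before the data of round $k$ are drawn. So, with probability at least $1-\delta$, the conclusions of (1D) hold in every round. We work on this event.

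Fix a round and write $\pi=\pi^k$, $\pi'=\pi^{k+1}$, $b=b^\pi$, $\bar V=V^{\pi,b}$ and $\bar Q=Q^{\pi,b}$. The functions $\bar V$ and $\bar Q$ take values in $[0,3H]$. We use three lemmas, proved in Appendix C.

**Lemma 1 (shrunken advantages).** *With $x$ and $a^+$ as in line 4 of Algorithm 1, the following hold.*

*(a) If $w_{i,h}(s)>0$, then $w_{i,h}(s)\le\bar Q_{i,h}(s,a^+)-\langle x,\bar Q_{i,h}(s,\cdot)\rangle$. In particular, $w_{i,h}\le3H$ and $p=\eta w_{i,h}(s)$.*

*(b) If $b_h(s)<1$, then $\max_a\bar Q_{i,h}(s,a)-\langle x,\bar Q_{i,h}(s,\cdot)\rangle\le w_{i,h}(s)+\frac12(b_h(s)+\Delta)$.*

**Lemma 2 (simultaneous moves).** *Let $\psi:\mathcal A^n\to\mathbb R$ satisfy $\max\psi-\min\psi\le M$. Let $\nu,\nu'$ be product distributions, with $\nu$ of full support. Then*
$$\mathbb E_{\nu'}\psi-\mathbb E_\nu\psi\ge\sum_i\big(\mathbb E_{\nu'_i,\nu_{-i}}\psi-\mathbb E_\nu\psi\big)-\tfrac32M\sum_i\chi^2(\nu_i'\|\nu_i).$$

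**Lemma 3 (stopped performance difference).** *Let $c_h(s,\mathbf a)$ be any rewards. Let $V_h$ be their value under $\pi$, and let $Q_h$ be their marginal action value for player $i$. For any deviation $\tilde\pi=(\tilde\pi_i,\pi_{-i})$, with $T$ as in (1C),*
$$\mathbb E_{\tilde\pi}\Big[\sum_{h<T}c_h+V_T(s_T)\Big]=V_1(s_1)+\mathbb E_{\tilde\pi}\sum_{h<T}\big\langle(\tilde\pi_{i,h}-\pi_{i,h})(\cdot\mid s_h),Q_h(s_h,\cdot)\big\rangle.$$

**Step 1: a fixed function increases.** Define
$$\Psi(\pi)=\Phi_1^\pi(s_1)+\sum_hR(d_h^\pi),\qquad G=\mathbb E_{\pi'}\sum_{h,i}w_{i,h}(s_h)^2.$$
At $(h,s)$, player $i$'s policy moves by $(1-\Delta)\eta w_{i,h}(s)(e_{a^+}-x)$. Since $\|e_{a^+}-x\|_2^2\le2$ and $\pi$ is perturbed,
$$\sum_i\chi^2\big(\pi'_{i,h}(\cdot\mid s)\,\|\,\pi_{i,h}(\cdot\mid s)\big)\le\frac{2A\eta^2}{\Delta}\sum_iw_{i,h}(s)^2=\frac{\eta}{4\Lambda}\sum_iw_{i,h}(s)^2.\tag{1}$$
Let $\mathbb P^\pi$ denote the law of a trajectory. Data processing, the chain rule and $\mathrm{KL}\le\chi^2$ give
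$$\mathrm{KL}(d_h^{\pi'}\|d_h^\pi)\le\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^\pi)\le\frac{\eta G}{4\Lambda}.\tag{2}$$

Hold $b$ fixed. The game with rewards $r_{i,h}+b_h$ is again a potential game. Its potential $\bar\Phi$ is $\Phi$ plus the expected remaining bonus, and has range at most $\Phi_{\max}+2H$.

Let $\psi_{h,s}(\mathbf a)$ be the value of $\bar\Phi_h(s)$ for the policy that plays $\mathbf a$ at $(h,s)$ and follows $\pi$ elsewhere. Under that policy, player $i$'s value at $(h,s)$ is
$$q_{i,h,s}(\mathbf a)=b_h(s)+r_{i,h}(s,\mathbf a)+\mathbb E[\bar V_{i,h+1}(s')\mid s,\mathbf a].$$
By the potential property, $q_{i,h,s}-\psi_{h,s}$ does not depend on $a_i$.

Now change $\pi$ into $\pi'$ one component at a time, in the order $h=1,\dots,H$ and, within each step, $i=1,\dots,n$. When component $(h,i)$ changes, earlier steps follow $\pi'$ and later steps follow $\pi$. The change in $\bar\Phi_1(s_1)$ equals the change in player $i$'s value. This is the average over $s\sim d_h^{\pi'}$ of the change in $\mathbb E\,q_{i,h,s}$, which equals the change in $\mathbb E\,\psi_{h,s}$. Summing over components,
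$$\bar\Phi_1^{\pi'}(s_1)-\bar\Phi_1^\pi(s_1)=\sum_h\mathbb E_{s\sim d_h^{\pi'}}\big[\mathbb E_{\pi'_h(\cdot\mid s)}\psi_{h,s}-\mathbb E_{\pi_h(\cdot\mid s)}\psi_{h,s}\big].$$

Apply Lemma 2 inside the bracket. Its $i$-th linear term is $\langle(\pi'_{i,h}-\pi_{i,h})(\cdot\mid s),\bar Q_{i,h}(s,\cdot)\rangle$. By Lemma 1(a) and $\Delta\le1/4$, this is at least $\frac34\eta w_{i,h}(s)^2$. Together with (1), we obtain
$$\bar\Phi_1^{\pi'}(s_1)-\bar\Phi_1^\pi(s_1)\ge\tfrac34\eta G-\tfrac32(\Phi_{\max}+2H)\frac{\eta G}{4\Lambda}.$$
The left side equals $\Phi_1^{\pi'}(s_1)-\Phi_1^\pi(s_1)+\sum_h\langle d_h^{\pi'}-d_h^\pi,b_h\rangle$. All perturbed policies reach the same states, so (1B) applies. Using (2),
$$\Psi(\pi')-\Psi(\pi)\ge\tfrac34\eta G-\Big(\tfrac32(\Phi_{\max}+2H)+HL\Big)\frac{\eta G}{4\Lambda}\ge\tfrac12\eta G.\tag{3}$$

**Step 2: passing from $\pi'$ to $\pi$.** Let $X_i=\sum_hw_{i,h}(s_h)^2$, which lies in $[0,M]$ with $M=9H^3$. The Donsker–Varadhan inequality and the bound $e^{-u}\le1-u/2$ on $[0,1]$ give
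$$-\frac{\mathbb E_{\pi'}X_i}{M}\le\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P^\pi)+\log\mathbb E_\pi e^{-X_i/M}\le\frac{\eta G}{4\Lambda}-\frac{\mathbb E_\pi X_i}{2M}.$$
We have $\mathbb E_{\pi'}X_i\le G$ and $\eta/\Lambda\le1/(288H^3)$. Hence $\mathbb E_\pi X_i\le3G$, and (3) yields
$$\Psi(\pi')-\Psi(\pi)\ge\frac\eta6\max_i\mathbb E_\pi X_i.$$
Thus $\Psi$ never decreases. Its range is at most $\Phi_{\max}+2H$. So at most $6(\Phi_{\max}+2H)/(\eta\kappa)=K_0$ rounds have $\max_i\mathbb E_\pi X_i>\kappa$.

**Step 3: the remaining rounds are equilibria.** Suppose $\mathbb E_\pi X_i\le\kappa$ for every $i$. Fix $i$ and a Markov best response $y$ to $\pi_{-i}$. Let $\tilde\pi_i=(1-\Delta)y+\Delta\,\mathrm{Unif}(\mathcal A)$ and $\tilde\pi=(\tilde\pi_i,\pi_{-i})$. By coupling,
$$V_{i,1}^{y,\pi_{-i}}(s_1)\le V_{i,1}^{\tilde\pi}(s_1)+H\Delta.$$

If $T\le H$, then $\bar V_{i,T}(s_T)\ge b_T(s_T)\ge1$, which bounds all remaining reward. Therefore
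$$V^{\tilde\pi}_{i,1}(s_1)\le\mathbb E_{\tilde\pi}\Big[\sum_{h<T}r_{i,h}+\bar V_{i,T}(s_T)\Big].$$
Apply Lemma 3 with $c_h=r_{i,h}+b_h$. Since $\tilde\pi_i-\pi_i=(1-\Delta)(y-x_i)$, Lemma 1(b) bounds each inner product, and
$$V^{\tilde\pi}_{i,1}(s_1)\le\bar V_{i,1}(s_1)+\mathbb E_{\tilde\pi}\sum_{h<T}\Big(w_{i,h}(s_h)-\tfrac12b_h(s_h)+\tfrac12\Delta\Big).$$
By (1A), $\bar V_{i,1}(s_1)\le V^\pi_{i,1}(s_1)+H\Delta$. By (1C), the last expectation is at most $\frac32H\Delta$. So player $i$ gains at most $\frac72H\Delta\le\epsilon$ by deviating. ∎

## B Proofs for Examples

We use two elementary facts.

First, let $d,d'$ have the same support, and put $v=d'-d$ and $d_t=d+tv$. The function $t\mapsto\mathrm{KL}(d_t\|d)$ and its derivative vanish at $0$. Its second derivative is $\sum_sv(s)^2/d_t(s)$, summed over the support. So the inequality in (1B) follows from
$$\frac{d}{dt}R(d_t)=\langle v,b_{d_t}\rangle,\qquad\frac{d^2}{dt^2}R(d_t)\ge-L\sum_s\frac{v(s)^2}{d_t(s)},\tag{4}$$
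because $R(d_t)+L\,\mathrm{KL}(d_t\|d)$ is then convex in $t$.

Second, let $\bar X$ be the mean of $N$ independent copies of $X\in[0,M]$. For $\alpha\in(0,1]$ and $u>0$, Bernstein's inequality gives
$$\mathbb P\big(|\bar X-\mathbb EX|>\alpha(\mathbb EX+u)\big)\le2e^{-N\alpha^2u/(3M)}.\tag{5}$$

### B.1 Proof of Proposition 1

**(1A).** We have $0\le b_d\le2$ and $\langle d,b_d\rangle\le\lambda S=\Delta$.

**(1B).** Take $R(d)=\lambda\sum_s\log(1+2d(s)/\lambda)$, which lies in $[0,2]$ and has gradient $b_d$. Its second derivative along $d_t$ is $-\lambda\sum_sv(s)^2/(d_t(s)+\lambda/2)^2$. Since $(d_t+\lambda/2)^2\ge2\lambda d_t$, (4) holds with $L=1/2$.

**(1C).** Write $d=d_h^\pi(s)$ and $b=b_h^\pi(s)$. If $b<1$, then $d>\lambda/2$, and so $d\ge\lambda/(2b)$. Hence $w_h(s)^2\le\kappa/d\le b\Delta$, which gives $w_h(s)\le(b+\Delta)/2$. Sum over $h<T$.

**(1D).** Apply (5) with $u=\lambda/2$ and $\alpha=\Delta/(200H)$. For each $(h,s)$, except with probability $2e^{-\iota}$, we have $|\hat d_h(s)-d|\le\alpha(d+\lambda/2)$. Then $|\hat b_h(s)-b|\le\alpha\hat b_h(s)\le\Delta/(100H)$.

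Now condition on $\mathcal D$, and fix $(i,h,s,a)$ with $b<3/2$. Then $d>\lambda/6$, and so $d\ge\lambda/(4b)$. The expected number of visits to $(s,a)$ in $\mathcal D'$ is at least $N\Delta d/A\ge8\iota$. By the Chernoff bound, there are at least $N\Delta\lambda/(8Ab)$ visits, except with probability $e^{-\iota}$.

Given which episodes visit $(s,a)$, their returns are independent, lie in $[0,3H]$, and have mean $Q_{i,h}^{\pi,\hat b}(s,a)$. By Hoeffding's inequality, except with probability $2e^{-\iota}$, the error of their average is at most
$$6H\sqrt{\frac{SAb\iota}{N\Delta^2}}\le\frac{\sqrt{b\Delta}}5\le\frac{b+\Delta}{10}.$$
The failure probabilities sum to at most $5nHSAe^{-\iota}\le\delta/K$. ∎

### B.2 Proof of Proposition 2

We use three more lemmas, also proved in Appendix C. The first is the bound on $D$.

**Lemma 4 (length of chains).** $D\le8\,d_E(\mathcal F,\Delta/20)\lceil\log_2(4B^2/\zeta)\rceil$.

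**Lemma 5 (the bonus bounds unseen errors).** *If $g\in\mathcal G$ and $\langle d,g\rangle\le\zeta/\Gamma$, then $\sqrt{g(s)}\le(b_d(s)+\Delta)/20$ at every $s$ with $b_d(s)<3/2$.*

**Lemma 6 (centered regression).** *Fix $i,h$ and condition on $\mathcal D$. Let $f^\star\in\mathcal F$ be within $\epsilon_0$ of $(Q_{i,h}^{\pi,\hat b})^\circ$ in the sup norm. For any $u>0$, with probability at least $1-2|\mathcal F|e^{-u}$,*
$$\mathbb E_{s\sim d_h^\pi}\max_a(f_{i,h}-f^\star)(s,a)^2\le8A\epsilon_0^2+\frac{184AB^2u}{\Delta N}.$$

Put $\beta=\Gamma/\Delta$ and define
$$Z(d)=\sum_\sigma12^{|\sigma|}e^{-\beta\langle d,\ell_\sigma\rangle},\qquad Z_0=\sum_\sigma12^{|\sigma|}.$$
The empty chain contributes $1$ to $Z(d)$. Hence $1\le Z(d)\le Z_0\le(1+12|\mathcal G|)^D\le e^\Gamma$. Note also that $\epsilon_0\le\Delta/80$.

**(1A).** Let $\rho_0(\sigma)=12^{|\sigma|}/Z_0$. Then
$$\beta\langle d,b_d\rangle+\mathrm{KL}(\rho_d\|\rho_0)=\log\big(Z_0/Z(d)\big)\le\Gamma,$$
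so $\langle d,b_d\rangle\le\Delta$.

**(1B).** Take $R(d)=(\Gamma-\log Z(d))/\beta$, which lies in $[0,\Delta]$ and has gradient $b_d$. Its second derivative along $d_t$ is $-\beta\,\mathrm{Var}_{\sigma\sim\rho_{d_t}}\langle v,\ell_\sigma\rangle$. By Cauchy–Schwarz and $\ell_\sigma^2\le2\ell_\sigma$,
$$\langle v,\ell_\sigma\rangle^2\le2\langle d_t,\ell_\sigma\rangle\sum_s\frac{v(s)^2}{d_t(s)}.$$
Average over $\rho_{d_t}$ and apply (1A) to $d_t$. This proves (4) with $L=2\beta\Delta=2\Gamma$.

**(1C).** Let $i$ be the deviating player. Let $U_h\in[0,3H^2]$ be the value of the rewards $w$ under $\pi$, and set
$$m_h=\mathcal T_{i,h}^\pi U_{h+1}-\mathcal T_{i,h}^\pi0.$$
Thus $m_h(s,a)\ge0$ is the conditional mean of $U_{h+1}(s_{h+1})$. Since $\pi$ is perturbed, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_\pi\max_am_h^\circ(s_h,a)^2\le\mathbb E_\pi\max_am_h(s_h,a)^2\le\frac A\Delta\,\mathbb E_\pi\Big(\sum_tw_t(s_t)\Big)^2\le\frac{AH\kappa}\Delta=\frac\zeta{4\Gamma}.$$
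By Assumption 1, $m_h^\circ$ is within $2\epsilon_0$ of $f-f'$ for some $f,f'\in\mathcal F$. The corresponding $g\in\mathcal G$ satisfies $\langle d_h^\pi,g\rangle\le\zeta/(2\Gamma)+8\epsilon_0^2\le\zeta/\Gamma$. By Lemma 5, whenever $b_h^\pi(s)<1$,
$$\max_a|m_h^\circ(s,a)|\le\frac{b_h^\pi(s)+\Delta}{20}+2\epsilon_0\le\frac{b_h^\pi(s)+\Delta}4.$$
Apply Lemma 3 with $c_h=w_h$. The action value $w_h+m_h$ differs from $m_h^\circ$ by a function of the state, which does not affect the inner products. Since $U_T\ge0$,
$$\mathbb E_{\tilde\pi}\sum_{h<T}w_h(s_h)\le U_1(s_1)+\tfrac12\mathbb E_{\tilde\pi}\sum_{h<T}\big(b_h^\pi(s_h)+\Delta\big).$$
Finally, $U_1(s_1)\le\sqrt{H\kappa}\le H\Delta/2$, which proves (1C).

**(1D).** Let $\alpha=\Delta/(800H\Gamma)$. There are at most $e^\Gamma$ chains. By (5) and the choice of $N$, with probability at least $1-\delta/(2K)$,
$$|\langle\hat d_h-d_h^\pi,\ell_\sigma\rangle|\le\alpha\big(\langle d_h^\pi,\ell_\sigma\rangle+\Delta\big)\quad\text{for all }h,\sigma.$$
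Put $v=\hat d_h-d_h^\pi$ and $d_t=d_h^\pi+tv$. As $\alpha\le1/2$, the right side is at most $2\alpha(\langle d_t,\ell_\sigma\rangle+\Delta)$ for every $t\in[0,1]$. Applying (1A) to $d_t$,
$$\Big|\frac d{dt}b_{d_t}(s)\Big|=\beta\Big|\mathrm{Cov}_{\rho_{d_t}}\big(\ell_\sigma(s),\langle v,\ell_\sigma\rangle\big)\Big|\le2\beta\,\mathbb E_{\rho_{d_t}}|\langle v,\ell_\sigma\rangle|\le8\alpha\Gamma=\frac\Delta{100H}.$$
Integrating over $t$ proves the first claim.

For the second claim, the function $f^\star$ of Lemma 6 exists by Assumption 1, because centering removes the term $\hat b_h(s)$. Apply that lemma to every $(i,h)$ with $u=\log(4nHK|\mathcal F|/\delta)$. The total failure probability is at most $\delta/(2K)$. By the choices of $N$ and $\epsilon_0$, the resulting bound is at most $\zeta/\Gamma$. Wherever $b_h^\pi(s)<3/2$, Lemma 5 then gives
$$\max_a\big|f_{i,h}-(Q_{i,h}^{\pi,\hat b})^\circ\big|(s,a)\le\frac{b_h^\pi(s)+\Delta}{20}+\epsilon_0\le\frac{b_h^\pi(s)+\Delta}{10}.$$
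This completes the proof. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 1

Write $\theta=b_h(s)+\Delta$. In both cases of the lemma, (1D) implies $\hat b_h(s)\le5/4$ and $b_h(s)<3/2$. It also implies $\|Q^{\pi,\hat b}_{i,h}-\bar Q_{i,h}\|_\infty\le\Delta/100$. So $f_{i,h}(s,\cdot)$ is within $0.11\theta$ of $\bar Q_{i,h}(s,\cdot)$, up to an additive constant.

The estimated advantage $f_{i,h}(s,a^+)-\langle x,f_{i,h}(s,\cdot)\rangle$ is therefore within $0.22\theta$ of both the true advantage of $a^+$ and the largest true advantage. The margin $(\hat b_h(s)+\Delta)/4$ lies in $[0.24\theta,0.26\theta]$. Part (a) follows from $0.22\le0.24$, and part (b) from $0.22+0.26\le1/2$. Lastly, $3H\eta\le1$, so $p=\eta w_{i,h}(s)$. ∎

### C.2 Proof of Lemma 2

Let $\xi_i=\nu_i'(a_i)/\nu_i(a_i)-1$. Under $\nu$, these variables are independent and have mean zero. Let $v=\sum_i\mathbb E_\nu\xi_i^2$, which is the sum of the $\chi^2$ divergences.

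The left side of the lemma minus the linear terms equals $\mathbb E_\nu[\psi\,\Xi]$, where
$$\Xi=\prod_i(1+\xi_i)-1-\sum_i\xi_i.$$
Since $\mathbb E_\nu\Xi=0$, we may assume $|\psi|\le M/2$. It remains to show $\mathbb E_\nu|\Xi|\le3v$.

If $v\le1$, orthogonality of the monomials in the $\xi_i$ gives
$$\mathbb E_\nu\Xi^2=\prod_i(1+\mathbb E_\nu\xi_i^2)-1-v\le e^v-1-v\le v^2.$$
If $v>1$, the triangle inequality gives $\mathbb E_\nu|\Xi|\le2+\sqrt v\le3v$. ∎

### C.3 Proof of Lemma 3

Along any trajectory,
$$\sum_{h<T}c_h+V_T(s_T)-V_1(s_1)=\sum_{h=1}^H\mathbf 1\{h<T\}\big(c_h+V_{h+1}(s_{h+1})-V_h(s_h)\big).$$
The event $\{h<T\}$ is determined by $s_1,\dots,s_h$. Given this history, the last factor has mean $\langle(\tilde\pi_{i,h}-\pi_{i,h})(\cdot\mid s_h),Q_h(s_h,\cdot)\rangle$ under $\tilde\pi$. ∎

### C.4 Proof of Lemma 4

A chain of length $m$ provides differences $e_j=f_j-f_j'$ and state-action pairs $z_j$ with
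$$4B^2\ge e_j(z_j)^2>\zeta+\sum_{l<j}e_l(z_j)^2.$$
By pigeonholing, there are $t\ge\zeta$ and a set $J$ of at least $m/\lceil\log_2(4B^2/\zeta)\rceil$ indices with $e_j(z_j)^2\in(t,2t]$. In particular,
$$\sum_{l,j\in J,\ l<j}e_l(z_j)^2\le2t|J|.$$

Keep each index of $J$ independently with probability $1/4$. Then delete every kept index $l$ for which the sum of $e_l(z_j)^2$ over kept $j>l$ exceeds $t$. By Markov's inequality, the expected number of deletions is at most $2t|J|/(16t)=|J|/8$. So some outcome leaves at least $|J|/8$ indices. Listed in decreasing order, their points satisfy Definition 1 with $\alpha'=\sqrt t\ge\Delta/20$. ∎

### C.5 Proof of Lemma 5

If a chain $\sigma$ does not dominate $g$, then $(\sigma,g)$ is also a chain. Moreover,
$$\frac\Gamma\Delta\big\langle d,\ell_{(\sigma,g)}-\ell_\sigma\big\rangle\le\frac\Gamma\zeta\langle d,g\rangle\le1,$$
so $\rho_d(\sigma,g)\ge(12/e)\rho_d(\sigma)\ge4\rho_d(\sigma)$. The map $\sigma\mapsto(\sigma,g)$ is injective. Hence the chains that do not dominate $g$ have total mass at most $1/4$, and
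$$b_d(s)\ge\tfrac34\min\Big\{2,\frac\Delta\zeta\big(g(s)-\zeta\big)_+\Big\}.$$
If $b_d(s)<3/2$, this gives
$$g(s)\le\zeta\Big(1+\frac{4b_d(s)}{3\Delta}\Big)\le\zeta\Big(1+\frac{b_d(s)}\Delta\Big)^2=\Big(\frac{b_d(s)+\Delta}{20}\Big)^2.$$
Taking square roots proves the claim. ∎

### C.6 Proof of Lemma 6

Let $q=(Q^{\pi,\hat b}_{i,h})^\circ$ and $\|f\|^2=\mathbb E_{s\sim d_h^\pi}\frac1A\sum_af(s,a)^2$. For one episode, let $X_f$ be the critic's loss at $f$ minus its loss at $q$. Set $X_f=0$ if the episode is not kept.

An episode is kept with probability $\Delta$, independently of $s_h$, and its action is then uniform. Since $f$ and $q$ are centered, $\mathbb EX_f=\Delta\|f-q\|^2$. On a kept episode,
$$X_f=\frac1A\sum_a\big[(f-q)(f+q)\big](s_h,a)-2(f-q)(s_h,a_{i,h})Y_{i,h}.$$
As $|f|$, $|q|$ and $Y_{i,h}$ are at most $B$, we have $|X_f|\le5B^2$ and $\mathbb EX_f^2\le16B^2\,\mathbb EX_f$.

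By Bernstein's inequality and a union bound, with probability at least $1-2|\mathcal F|e^{-u}$, the empirical means satisfy
$$|\bar X_f-\mathbb EX_f|\le\tfrac12\mathbb EX_f+\frac{23B^2u}N\quad\text{for all }f\in\mathcal F.$$
Since $\bar X_{f_{i,h}}\le\bar X_{f^\star}$, it follows that $\|f_{i,h}-q\|^2\le3\epsilon_0^2+92B^2u/(\Delta N)$. Hence
$$\|f_{i,h}-f^\star\|^2\le8\epsilon_0^2+\frac{184B^2u}{\Delta N}.$$
Bounding the maximum over actions by their sum completes the proof. ∎
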